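\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Counting the Recurrent Weights of an Optimum Random Reservoir: Reciprocity and a Nearest-Integer Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir computing draws the recurrent weights of a neural network at random and trains only the readout. Jere, Zheng, Said and Liu asked which weight distribution is best when a linear reservoir approximates a first-order system with an unknown pole in $[-\alpha_0,\alpha_0]$, and derived a density from a two-neuron surrogate of the error. For the exact error, however, the optimum is discrete. In this work, we ask how many different weights it uses. Put $L=\artanh\alpha_0$. For every prior with full support and all sufficiently large reservoirs, we prove that this number is a nearest integer to
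\[
\frac{2}{\pi^2}\Big[(L+\log 4L)^2-2L\Big]+\gamma+o(1)\qquad(\alpha_0\to1),
\]
where $\gamma$ is an absolute constant. We also determine asymptotically the positions of the weights, their probabilities, and the optimum error exponent. The results follow from an exact identity between the best distribution of reservoir poles and the least favorable distribution of system poles: continued to the complex plane, their payoff functions have an elementary product.
\end{abstract}

\section{Introduction}
In reservoir computing, and in particular in the echo state network (ESN), the recurrent weights are sampled once and never trained~\cite{LJ}. Such random networks approximate large classes of input-output systems~\cite{GGO}. The sampling distribution is then one of the main design choices.

Jere, Zheng, Said and Liu~\cite{Jere} made this choice into an optimization problem. A reservoir of $M$ linear neurons with i.i.d.\ real poles approximates a linear time-invariant (LTI) system with one pole $\alpha\in[-\alpha_0,\alpha_0]$, and the expected projection error is to be minimized. Keeping only the two neurons nearest to $\alpha$, they obtain a probability density function (PDF) proportional to $1/(1-\beta^2)$ when $\alpha$ is uniform.

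If all $M$ neurons are kept, no PDF is optimum: minimizing sequences concentrate on finitely many weights. For $\alpha_0=0.8$, for example, the large-reservoir optimum is a fair coin toss between two weights $\pm0.6988\ldots$. This raises a question that the surrogate hides. \emph{How many different weights does the optimum distribution use, and where are they?}

\subsection{State-of-the-Art in Discrete Optimum Distributions}
The exact projection error is a squared Blaschke product. This belongs to the classical theory of Takenaka--Malmquist systems~\cite{Walsh}, which was recently applied to diagonal state space models in~\cite{TM}. For large $M$ it turns the problem of~\cite{Jere} into a zero-sum game on an interval with payoff $\sech^2(a-b)$. This is one of the bell-shaped games of Karlin~\cite{Karlin}, whose optimum strategies are known to be unique and finitely supported, with a number of atoms that tends to infinity with the length of the interval. We know of no asymptotic formula for that number in any bell-shaped game.

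The closest quantitative results concern a different problem, the amplitude-constrained Gaussian channel. Its capacity-achieving input is discrete~\cite{Smith}, and~\cite{AM} predicted that the number of atoms grows like the $4/3$ power of the amplitude. A lower bound of this order was proved in~\cite{FBD}. The leading term, with its constant, was obtained by Li~\cite{Li} and by Fan, Zou, Gao and Wang~\cite{Fan}. These theorems give the count up to a factor $1+o(1)$. For the reservoir problem we obtain it up to rounding. Two of our tools, Gaussian localization and a unique half-line limit at the endpoint, also appear in~\cite{Fan}. The identity that drives our analysis is, to our knowledge, new.

\subsection{Our Contributions}
\begin{enumerate}
\item First, we prove a reciprocity identity between the two optimum strategies (Theorem~\ref{thm:rec}). It yields a formula for the derivative of the value of the game.
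\item Second, we derive an exact integral formula for the number of atoms, valid for every $\alpha_0$ (Theorem~\ref{thm:sum}).
\item Third, we evaluate the integral up to an absolute constant and a vanishing error. This gives our main result, the nearest-integer law (Theorem~\ref{thm:count}). We also locate the atoms and find their masses (Theorem~\ref{thm:pos}).
\item Finally, we show that the count applies to all sufficiently large finite reservoirs, whatever the prior (Theorem~\ref{thm:finite}).
\end{enumerate}

Sec.~\ref{sec:form} sets up the problem and recalls the classical facts. Sec.~\ref{sec:opt} contains the main results, and Sec.~\ref{sec:finite} treats finite $M$. Sec.~\ref{sec:eval} gives closed-form cases and Sec.~\ref{sec:conc} concludes. The four lemmas are proved in the appendices.

\textbf{Notation:} We write $z=x+iy$, $K=\sech^2$ and $K*\mu(z)=\int K(z-s)\,d\mu(s)$. The Fourier transform $\widehat K(\xi)=\pi\xi/\sinh(\pi\xi/2)$ has no real zeros. The letters $C,c$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. Zeros are counted with multiplicity.

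\section{Problem Formulation}\label{sec:form}
\subsection{The Linear ESN and Its Projection Error}
A linear neuron with weight $\beta\in(-1,1)$ has impulse response $\mathbf s_\beta[n]=\beta^n$, $n\ge0$. As in~\cite{Jere}, the projection error $\varepsilon$ is the squared $\ell_2$ distance from $\mathbf s_\alpha/\|\mathbf s_\alpha\|_2$ to the span of $\mathbf s_{\beta_1},\dots,\mathbf s_{\beta_M}$. For distinct weights,
\begin{equation}\label{eq:blaschke}
\varepsilon=\prod_{m=1}^M\Big(\frac{\alpha-\beta_m}{1-\alpha\beta_m}\Big)^2 .
\end{equation}
Indeed, $\mathbf s_\beta$ is the reproducing kernel of the Hardy space $H^2$ at $\beta$. The orthogonal complement of the span is $\mathcal BH^2$, where $\mathcal B$ is the Blaschke product with zeros $\beta_m$, and the reproducing kernel of $\mathcal BH^2$ at $\alpha$ is $\mathcal B(\alpha)\mathcal B(z)/(1-\alpha z)$.

We use the coordinates $\alpha=\tanh a$ and $\beta=\tanh b$, and put $L=\artanh\alpha_0>0$ and $I=[-L,L]$. Each factor in~\eqref{eq:blaschke} becomes $1-K(a-b_m)$. Let $a$ have a prior $p$ with support $I$, and let the $b_m$ be i.i.d.\ with law $P$. The expectation of~\eqref{eq:blaschke} is
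\begin{equation}\label{eq:obj}
\mathcal E_M(P)=\int_I(1-K*P)^M\,dp .
\end{equation}
When $P$ has a density, this is the objective of~\cite{Jere} before the surrogate is introduced. It is weakly continuous, so its infimum over PDFs equals its infimum over all laws, and we optimize over all laws. A law with atoms produces repeated weights. Its value~\eqref{eq:obj} is approached by a diagonal reservoir with slightly perturbed weights, and is attained by the Takenaka--Malmquist cascade with the same poles~\cite{Walsh,TM}.

Moving mass from outside $I$ to the nearest endpoint strictly increases $K*P$ on $I$. We may therefore take $P$ to be supported in $I$.

\subsection{The Large-Reservoir Game}
The functions $1-K*P$ are $1$-Lipschitz and $p$ has full support. Hence, uniformly in $P$,
\begin{equation}\label{eq:limit}
\mathcal E_M(P)^{1/M}\longrightarrow 1-\min_I K*P\qquad(M\to\infty).
\end{equation}
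By the minimax theorem we may define $W=W(L)$ by
\[
\frac1W=\max_P\min_I K*P=\min_Q\max_I K*Q,
\]
where $P$ and $Q$ are laws on $I$. For optimum $P$ and $Q$, put
\[
\mu=WP,\qquad \nu=WQ,\qquad F=K*\mu-1,\qquad G=1-K*\nu .
\]
Since $K*\nu$ decreases away from $I$, optimality is equivalent to
\begin{equation}\label{eq:kkt}
F\ge0\ \text{on }I,\qquad G\ge0\ \text{on }\R,\qquad F=0\ \text{on }\supp\nu,\qquad G=0\ \text{on }\supp\mu .
\end{equation}
The following is part of Karlin's theory~\cite{Karlin}. We include a proof because the zero counts are needed later.

\begin{proposition}\label{prop:karlin}
The measures $\mu$ and $\nu$ are unique, even and finitely supported:
\[
\mu=\sum_{j=1}^Nw_j\delta_{b_j}\quad(b_1<\dots<b_N),\qquad \nu=\sum_{k=1}^{N'}v_k\delta_{a_k},
\]
with $w_j,v_k>0$. Moreover, $N\le N'\le N+1$ and $\pm L\in\supp\nu$.
\end{proposition}
\begin{proof}
The functions $F,G$ are analytic and tend to $-1,1$ at infinity, so~\eqref{eq:kkt} confines all optimum measures to fixed finite sets. By convexity we can choose $\mu,\nu$ whose supports contain those of all other optimum measures of the same player.

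With $t=e^{2z}$ and $s=e^{2b}$ we have $K(z-b)=4ts/(t+s)^2$. Thus $F$ and $G$ are rational in $t$, of degrees $2N$ and $2N'$. By~\eqref{eq:kkt}, each $b_j$ is a multiple zero of $G$. Each $a_k$ is a zero of $F$, multiple if $|a_k|<L$. Hence $2N\le2N'$ and $2N'-2\le2N$.

A nontrivial combination of $n$ translates of $K$ has at most $n-1$ real zeros. This follows from $(t+s)^{-2}=\int_0^\infty\xi e^{-\xi t}e^{-\xi s}d\xi$, because a sum of $n$ exponentials changes sign at most $n-1$ times, and a Laplace transform has no more real zeros than its density has sign changes~\cite[Part V]{PS}. For other optimum measures $\mu',\nu'$, the function $K*(\mu-\mu')$ has at least $N'\ge N$ zeros, and $K*(\nu-\nu')$ has at least $2N\ge N'$. So $\mu'=\mu$ and $\nu'=\nu$, which also gives evenness. If $\pm L\notin\supp\nu$, a small translate of $\nu$ would be optimum too.
\end{proof}

Our object of study is $N=N(L)$, the number of different weights in the optimum law $P_*=\mu/W$.

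\section{Reservoir Optimization}\label{sec:opt}
\subsection{Reciprocity between Reservoir and System}
Define
\begin{equation}\label{eq:fg}
f(z)=1+\sum_j\frac{w_j}{\sinh^2(z-b_j)}=-F\Big(z+\frac{i\pi}2\Big),\qquad
g(z)=1+\sum_k\frac{v_k}{\sinh^2(z-a_k)}=G\Big(z+\frac{i\pi}2\Big).
\end{equation}
All four functions have period $i\pi$, and $f,g\ge1$ on $\R$.

\begin{thm}\label{thm:rec}
For every $L>0$ there is $\eta\in[0,\pi/2]$ such that
\begin{equation}\label{eq:rec}
fG=J_+,\qquad -Fg=J_-,\qquad\text{where}\quad J_\pm(z)=\frac{\cosh2z\mp\cos2\eta}{\cosh2z\pm\cosh2L}.
\end{equation}
\end{thm}
\begin{proof}
The product $fG$ is rational in $e^{2z}$ and tends to $1$ as $x\to\pm\infty$. The double poles of $f$ at the $b_j$ are cancelled by zeros of $G$. The double poles of $G$ at $a_k+i\pi/2$ are cancelled by zeros of $f$, except that simple poles may remain at $\pm L+i\pi/2$. These two points are the zeros of $\cosh2z+\cosh2L$. Hence $(\cosh2z+\cosh2L)fG$ is a Laurent polynomial in $e^{2z}$. Its behavior as $x\to\pm\infty$ shows that it equals $\cosh2z+r$ for a real $r$. Replacing $z$ by $z+i\pi/2$ gives
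\[
Fg=\frac{\cosh2z-r}{\cosh2L-\cosh2z}.
\]
Both $fG$ and $Fg$ are nonnegative for real $z$ near $0$. So $|r|\le1$, and we write $r=-\cos2\eta$.
\end{proof}

\begin{corollary}\label{cor:W}
We have $W'(L)=(\cosh2L+\cos2\eta)/\sinh2L$. Consequently there is an absolute constant $\kappa$ such that, for all $L>0$,
\[
\kappa+\log(2\sinh L)\le W\le\kappa+\log(2\cosh L).
\]
\end{corollary}
\begin{proof}
We use the envelope argument of~\cite{Danskin}. Rescale the optimum laws to laws $P_L,Q_L$ on $[-1,1]$, so that the kernel becomes $K(L(a-b))$. By uniqueness they are weakly continuous in $L$. The increment of $1/W$ from $L$ to $L'$ lies between the increments of the payoff at the fixed pairs $(P_L,Q_{L'})$ and $(P_{L'},Q_L)$. Therefore
\[
\Big(\frac1W\Big)'=\frac1{LW^2}\iint(a-b)K'(a-b)\,d\mu(b)\,d\nu(a)
=\frac1{LW^2}\Big(\int aF'\,d\nu-\int bG'\,d\mu\Big).
\]
Only the atoms $a=\pm L$ contribute, so $W'=-2\nu(\{L\})F'(L)$. The product $\nu(\{L\})F'(L)$ is the residue of $Fg$ at $L$, and~\eqref{eq:rec} gives the formula. It follows that $\tanh L\le W'\le\coth L$. So $W-\log(2\cosh L)$ increases and $W-\log(2\sinh L)$ decreases, to a common limit $\kappa$.
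\end{proof}

By~\eqref{eq:limit}, the optimum error thus decays by the factor $1-1/(L+\kappa+O(e^{-2L}))$ per neuron. The PDF of~\cite{Jere} is the uniform law on $I$, whose factor is $1-\tanh(2L)/(2L)$.

\subsection{An Exact Formula for the Number of Atoms}
\begin{thm}\label{thm:sum}
Let
\[
\Sigma=\frac1{\pi^2}\Big(2L^2+\int_\R\log(fg)\,dx\Big).
\]
Then $-\frac12<\Sigma-N\le\frac12$, with equality if and only if $\eta=0$.
\end{thm}
\begin{proof}
For $s\in\R$ or $s\in i[0,\pi/2]$,
\begin{equation}\label{eq:int}
\int_\R\log\frac{\cosh2x+\cosh2s}{\cosh2x+1}\,dx=2s^2 .
\end{equation}
Indeed, the $s$-derivative of the integrand is $\tanh(x+s)-\tanh(x-s)$, with integral $4s$, and the case $s=i\pi/2$ follows by monotone convergence. In particular,
\[
\int_\R\log\coth^2x\,dx=\frac{\pi^2}2,\qquad \int_\R\log J_+\,dx=-2L^2-2\Big(\frac\pi2-\eta\Big)^2 .
\]

Write $G=R\prod_j\sinh^2(z-b_j)/\prod_k\cosh^2(z-a_k)$. If $N'=N$, the double zeros $b_j$ exhaust the zeros of $G$, so $R$ is constant. If $N'=N+1$, the $2N'-2$ zeros at the $a_k$ exhaust those of $F$. Then $f$ is a constant multiple of
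\[
\frac{\prod_k\cosh^2(z-a_k)}{(\cosh2z+\cosh2L)\prod_j\sinh^2(z-b_j)},
\]
and by~\eqref{eq:rec}, $R$ is a constant multiple of $\cosh2z-\cos2\eta$. In both cases, on the real line,
\[
fg=J_+\frac gG=J_+\,\Big|\frac{R(x+i\pi/2)}{R(x)}\Big|\prod_j\coth^2(x-b_j)\prod_k\coth^2(x-a_k).
\]
Integrating the logarithm with~\eqref{eq:int} gives
\[
\pi^2(\Sigma-N)=\begin{cases}-2(\pi/2-\eta)^2,&N'=N,\\ \pi^2/2-2\eta^2,&N'=N+1.\end{cases}
\]
Finally, if $\eta=0$ then $G=J_+/f$ has $2N+2$ real zeros, so $N'=N+1$.
\end{proof}

Since $fg\ge1$, we already have $N\ge2L^2/\pi^2-\frac12$ for every $L$.

\subsection{The Local Density of Atoms}
To evaluate $\Sigma$ we encode the atoms in a phase, as in the theory of Clark measures~\cite{Clark}. Put
\[
\Phi(z)=z-\sum_jw_j\coth(z-b_j),\qquad S=\frac{\Phi-i\pi/2}{\Phi+i\pi/2},\qquad
U=\frac\pi{2i}\frac{S'}S=\frac{\pi^2f}{2(\Phi^2+\pi^2/4)} .
\]
Here $\Phi'=f$, and $\im\Phi\ge y$ for $0\le y\le\pi/2$. So $S$ is holomorphic on this strip, with $|S|=1$ for $y=0$ and $|S|<1$ for $y>0$. A direct calculation gives
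\begin{equation}\label{eq:fU}
f=\frac{i\pi S'}{(1-S)^2}=-\frac{2US}{(1-S)^2}.
\end{equation}
On $\R$ we have $U=\pi\frac d{dx}\arctan(2\Phi/\pi)>0$, and $\Phi$ increases from $-\infty$ to $+\infty$ on each component $\Delta$ of $\R\setminus\supp\mu$. Therefore
\begin{equation}\label{eq:gap}
\int_\Delta U\,dx=\pi^2,\qquad w_j=\frac{\pi^2}{2U(b_j)} .
\end{equation}
Thus $U/\pi^2$ is a smooth density of atoms.

Let $d=L-|x|$ and $\lambda(d)=2d+2\log d$. For $s\ge0$, let $u(s)$ be the root larger than $2$ of
\begin{equation}\label{eq:u}
u-2\log(2u)=2s .
\end{equation}
This function increases, $u(0)>4$, and $u(s)=\lambda(s)+O(1)$ for $s\ge1$.

In the following lemmas $D_0$ is a sufficiently large absolute constant and $L\ge D_0+1$. \emph{Each lemma also holds for $\nu$, $g$ and the functions built from them in the same way.} We denote the counterpart of $U$ by $V$.

\begin{lemma}\label{lem:decay}
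If $d\ge D_0$, then $U(x)\ge\pi d/2$ and
\begin{align}
|S(x+iy)|&\le e^{-dy}&&(0\le y\le\pi/2),\label{eq:S}\\
|f(x+iy)|&\le Cd\,e^{-2\lambda(d)y/\pi}&&(\pi/8\le y\le\pi/2).\label{eq:fsharp}
\end{align}
Moreover, $\mu$ has at most $CL$ atoms in $[0,1]$.
\end{lemma}

By reciprocity, an upper bound on $g$ is a lower bound on $f$. The two bounds match, and this determines $U$.

\begin{lemma}\label{lem:U}
For $d\ge D_0$, $|x|\ge1$ and $|y|\le3\pi/8$, the function $U$ is holomorphic and $U(z)=\lambda(d)+O(1)$. For $0<x\le1$ we have $\lambda(d)/U(x)=1+O(1/(Lx^2))$.
\end{lemma}

The next lemma shows that the bounded error does not accumulate if $\lambda$ is replaced by $u$.

\begin{lemma}\label{lem:avg}
For $1\le x_1\le x_2\le L-D_0$, we have $\displaystyle\int_{x_1}^{x_2}\big(U(x)-u(L-x)\big)\,dx=O(1)$.
\end{lemma}

The last lemma handles the endpoint.

\begin{lemma}\label{lem:edge}
Fix $D>0$. As $L\to\infty$, the number of atoms of $\mu$ in $[L-D,L]$ stays bounded, and $\int_{L-D}^\infty\log f\,dx$ has a finite limit.
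\end{lemma}

The proofs are in Appendices~\ref{app:decay}--\ref{app:edge}.

\subsection{Deriving the Counting Law}
\begin{thm}\label{thm:count}
There is an absolute constant $\gamma$ such that, as $L\to\infty$,
\begin{equation}\label{eq:main}
\Sigma=\frac2{\pi^2}\Big[(L+\log4L)^2-2L\Big]+\gamma+o(1).
\end{equation}
Hence $N$ is a nearest integer to the right-hand side. In particular, $N\sim\frac1{2\pi^2}\log^2\frac{1+\alpha_0}{1-\alpha_0}$ as $\alpha_0\to1$.
\end{thm}
\begin{proof}
Fix $D\ge D_0$ and write $u=u(L-x)$. By~\eqref{eq:fU}, on $[0,L-D]$,
\[
\log f=\log(2u)+\log(U/u)-2\log|1-S| .
\]
We show that the last two terms have small integrals.

Apply Cauchy's theorem to $\log(1-S)$ on the rectangle $|x|\le L-D$, $0\le y\le\pi/2$. Its only singularities are logarithmic ones on the lower side. By~\eqref{eq:S}, $|\log(1-S)|\le-\log(1-e^{-dy})$. So each vertical side contributes at most $\pi^2/(6D)$, and the upper side contributes $O(e^{-D})$. Since $|1-S|$ is even on $\R$, we get $\int_0^{L-D}\log|1-S|\,dx=O(1/D)$.

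On $[1,L-D]$, Lemma~\ref{lem:U} gives $\log(U/u)=(U-u)/u+O(d^{-2})$. The factor $1/u$ is monotone and $O(1/D)$. By Lemma~\ref{lem:avg} and the second mean value theorem, $\int_1^{L-D}\log(U/u)\,dx=O(1/D)$.

Let $\delta=L^{-1/4}$. On $[\delta,1]$, Lemma~\ref{lem:U} gives $U/u\to1$ uniformly. On $[0,\delta]$, Lemma~\ref{lem:decay} and~\eqref{eq:gap} give $U/u\ge c$ and $\int_0^\delta(U/u)\,dx\le C$. By concavity of the logarithm,
\[
-C\delta\le\int_0^\delta\log(U/u)\,dx\le\delta\log(C/\delta).
\]
Altogether,
\[
\int_0^{L-D}\log f\,dx=\int_D^L\log(2u(s))\,ds+O(1/D)+o(1),
\]
and the same holds for $g$. Now put
\[
\Gamma(L)=\int_0^\infty\log(fg)\,dx-2\int_0^L\log(2u(s))\,ds .
\]
By Lemma~\ref{lem:edge}, $\Gamma(L)=\gamma_D+O(1/D)+o(1)$, where $\gamma_D$ does not depend on $L$. Since $D$ is arbitrary, $\Gamma(L)$ converges.

By~\eqref{eq:u}, $2\,ds=(1-2/u)\,du$, and so
\[
\pi^2\Sigma=2\Gamma(L)+2\int_0^Lu(s)\,ds=2\Gamma(L)+\frac{(u(L)-2)^2-(u(0)-2)^2}2 .
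\]
With $\ell=\log4L$, iterating~\eqref{eq:u} gives $u(L)/2=L+\ell+\ell/L+O(\ell^2/L^2)$. Hence $(u(L)-2)^2/2=2[(L+\ell)^2-2L+1]+o(1)$, which proves~\eqref{eq:main}. Theorem~\ref{thm:sum} gives the statement on $N$.
\end{proof}

\subsection{Positions and Probabilities of the Optimum Weights}
\begin{thm}\label{thm:pos}
For all sufficiently large $L$ and all $1\le x\le L$,
\[
\#\{j:b_j\ge x\}=\frac{(u(L-x)-2)^2}{4\pi^2}+O(1).
\]
If $b_j\ge1$ and $d=L-b_j\ge D_0+1$, then
\[
b_{j+1}-b_j=\frac{\pi^2}{u(d)+O(1)},\qquad P_*(\{b_j\})=\frac1{2W}\cdot\frac{\pi^2}{u(d)+O(1)} .
\]
\end{thm}
\begin{proof}
By~\eqref{eq:gap}, the number of atoms in an interval differs from $\pi^{-2}\int U$ by at most one. Use Lemma~\ref{lem:avg} up to $L-D_0$, Lemma~\ref{lem:edge} beyond it, and the primitive $(u-2)^2/4$ of $u$. This gives the count. The other two formulas follow from~\eqref{eq:gap}, because $U=u(d)+O(1)>\pi^2$ on $[b_j,b_j+1]$ by Lemma~\ref{lem:U}.
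\end{proof}

In this range, the probability per unit length is $(1+O(1/d))/(2W)$. So the uniform law of~\cite{Jere} correctly describes how the \emph{probability} is spread in the interior of $I$. The \emph{atoms} are spread differently: the empirical law of the points $b_j/L$ tends to the triangular density $1-|t|$ on $[-1,1]$.

\section{Reservoirs with Finitely Many Neurons}\label{sec:finite}
We return to the objective~\eqref{eq:obj}.

\begin{thm}\label{thm:finite}
Fix $L>0$ and a prior with support $I$. For $M\ge2$, the functional $\mathcal E_M$ has a unique minimizer $P_M$, which has finite support, and $P_M\to P_*$ weakly. For all sufficiently large $M$, the number $N_M$ of its atoms equals $N$ if $\eta\ne0$, and is $N$ or $N+1$ if $\eta=0$. In either case $|N_M-\Sigma|\le\frac12$.
\end{thm}
\begin{proof}
A minimizer exists by compactness. It is unique because $s\mapsto s^M$ is strictly convex on $[0,1]$, and because $K*P$ on $I$ determines $P$, by analyticity and $\widehat K\ne0$. Convergence to $P_*$ follows from~\eqref{eq:limit} and Proposition~\ref{prop:karlin}. In particular, $N_M\ge N$ for large $M$.

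Let $Q_M$ be the law proportional to $(1-K*P_M)^{M-1}p$. Differentiating $\mathcal E_M$ at $P_M$ toward $\delta_b$ gives
\[
K*Q_M(b)\le c_M:=\int K*Q_M\,dP_M\qquad(b\in\R).
\]
So every point of $\supp P_M$ is a multiple zero of the nonnegative analytic function $G_M=1-K*Q_M/c_M$, and the support is finite.

Since $K*P_M\to K*P_*$ uniformly and $p$ has full support, every weak limit $Q$ of the $Q_M$ is supported where $K*P_*$ takes its minimum value $1/W$. Hence $c_M=\int K*P_M\,dQ_M\to1/W$ and $K*Q\le1/W$. By uniqueness, $Q=\nu/W$. Therefore $G_M\to G$ locally uniformly for $|y|<\pi/2$. The function $G=J_+/f$ has exactly $2N$ real zeros if $\eta\ne0$, and $2N+2$ if $\eta=0$. Hurwitz's theorem gives the upper bounds on $N_M$. The last claim follows from Theorem~\ref{thm:sum}, since $\Sigma=N+\frac12$ when $\eta=0$.
\end{proof}

\section{Closed-Form Evaluations}\label{sec:eval}
The first cases can be solved by hand, and they provide a check on Theorem~\ref{thm:rec} and Corollary~\ref{cor:W}. Put $X=\cosh2x$, $A=\cosh2L$ and $r=-\cos2\eta$. Take $\mu=\frac W2(\delta_b+\delta_{-b})$ with $B=\cosh2b$. Then
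\[
F=\frac{2W(1+BX)}{(X+B)^2}-1,
\]
and $\nu$ is read off from the partial fractions of $G$. Substitution shows that the entries of Table~\ref{tab} satisfy~\eqref{eq:kkt}.

\begin{table}[htbp]
\centering
\caption{The optimum for $\alpha_0\le0.8585\ldots$}\label{tab}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{ccccc}
\toprule
Range of $A$&$B$&$W$&$r$&$G$\\
\midrule
$(1,2]$&$1$&$\dfrac{A+1}2$&$1+A-A^2$&$\dfrac{(X-1)(X+r)}{(X+A)^2}$\\
$[2,1+\sqrt5]$&$A-\dfrac2A$&$2-\dfrac2{A^2}$&$A-\dfrac{8(A^2-1)}{A^3}$&$\dfrac{(X-B)^2}{(X+A)^2}$\\
$[1+\sqrt5,3+\sqrt{13}]$&$\dfrac{1+\sqrt{4A+5}}2$&$\dfrac{B+1}2$&$A-\dfrac{A^2-1}{2B-1}$&$\dfrac{(X-B)^2(X+r)}{(X+1)(X+A)^2}$\\
\bottomrule
\end{tabular}
\end{table}

Thus $N=1$ for $\alpha_0^2\le1/3$, and $N=2$ for $1/3<\alpha_0^2\le(2\sqrt{13}-5)/3$. At $\alpha_0=0.8$ the two weights are $\pm\sqrt{(B-1)/(B+1)}=\pm0.6988\ldots$. The error then decays by the factor $0.488$ per neuron, compared with $0.556$ for the PDF of~\cite{Jere}.

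At the right endpoints of the three ranges, $\Sigma$ equals $\frac32$, $2$ and $\frac52$. It exceeds the explicit term of~\eqref{eq:main} by about $1.23$, $1.37$ and $1.29$. These values of $L$ are too small to determine $\gamma$. At the last endpoint, Corollary~\ref{cor:W} gives $0.79<\kappa<0.95$.

\section{Conclusion and Future Work}\label{sec:conc}
The optimum distribution for a large linear reservoir uses about $\frac1{2\pi^2}\log^2\frac{1+\alpha_0}{1-\alpha_0}$ different weights, and reciprocity refines this estimate to a nearest-integer law. We have proved that the constants $\gamma$ and $\kappa$ exist, but have no closed form for them. Our results take $M\to\infty$ before $\alpha_0\to1$. The count when the two limits are taken together remains open, as does the case of complex poles.

\appendices
\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}
In all appendices, the argument for $\nu$ is obtained by exchanging $f$ with $g$, $G$ with $-F$, and $J_+$ with $J_-$. We enlarge $D_0$ finitely many times, and write $d_0=L-|x_0|$.

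\begin{proof}
We first record that, for all real $x$ and $0<y\le\pi/2$,
\begin{equation}\label{eq:crude}
|F(x)|+|G(x)|\le C\min(1,e^{-2d}),\qquad |f(x+iy)|+|g(x+iy)|\le\frac C{\sin^2y}.
\end{equation}
For $d\ge1$, the first bound follows from~\eqref{eq:rec} and $f,g\ge1$. For $d\le1$ we have $0\le G\le1$ and $K*\mu\le e^2$. The latter holds because $K*\mu(\pm L)=1$, $|K'|\le2K$, and $K*\mu$ decreases away from $I$. The second bound follows from the first, since $|\sinh(x+iy)|\ge\sin y\cosh x$ gives $|f(x+iy)|\le1+K*\mu(x)/\sin^2y$, and likewise for $g$.

Put $E=\Phi-i\pi/2$. Since $\mu$ is even,
\begin{equation}\label{eq:Etop}
E(x+i\pi/2)=-\int_0^xF(s)\,ds=O(e^{-2d}).
\end{equation}
Hence $|S(x+i\pi/2)|\le Ce^{-2d}\le Ce^{-2d_0+2|x-x_0|}$. The bounded function $S(z)e^{-(z-x_0)^2}$ therefore has modulus at most $1$ for $y=0$ and at most $Ce^{-2d_0}$ for $y=\pi/2$. By the three-lines theorem,
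\[
|S(x_0+iy)|\le(Ce^{-2d_0})^{2y/\pi}\le e^{-d_0y}
\]
for large $d_0$, which is~\eqref{eq:S}. Since $\partial_y\log|S|=-\frac2\pi\re U$, letting $y\downarrow0$ gives $U(x)\ge\pi d/2$. By~\eqref{eq:fU}, $f(x)\ge\pi d/4$, and likewise $g(x)\ge\pi d/4$.

Now let $h=1/d_0$, and suppose $|x-x_0|\le d_0/2$. Then $|S(x+ih)|\le e^{-1/2}$ by~\eqref{eq:S}, and $|S'(x+ih)|\le d_0$ by Cauchy's estimate. So~\eqref{eq:fU} and~\eqref{eq:rec} give
\[
|f(x+ih)|\le Cd_0,\qquad |f(x+i\pi/2)|=\frac{|J_-(x)|}{g(x)}\le\frac{Ce^{-2d}}{d_0}.
\]
For the other $x$, \eqref{eq:crude} gives the same bounds with an extra factor $d_0$, which the Gaussian weight absorbs. The three-lines theorem for $f(z)e^{-(z-x_0)^2}$ on $h\le y\le\pi/2$ yields
\[
|f(x_0+iy)|\le Cd_0\exp\Big(-\lambda(d_0)\frac{y-h}{\pi/2-h}\Big).
\]
The fraction is $2y/\pi+O(1/d_0)$, which proves~\eqref{eq:fsharp}.

Finally, \eqref{eq:crude} shows that $|G|\le C$ for $|y|\le3\pi/8$, and that $|G|=|J_+/f|\ge ce^{-2L}$ at $1+i\pi/4$. Map this strip onto the unit disk, sending $1+i\pi/4$ to $0$. By Jensen's formula, $G$ has at most $CL$ zeros in $[0,1]$.
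\end{proof}

\section{Proof of Lemma~\ref{lem:U}}\label{app:U}
\begin{proof}
Let $\chi$ be the numerator of $J_+$ divided by $\cosh2z+1$, and let $y_1=3\pi/8$. For $|y|\le y_1$, the function $\chi$ is holomorphic and $O(1)$. It satisfies $|\chi|\ge c$ for $|x|\ge1$, and $\chi(x)\ge\tanh^2x$ on $\R$. It therefore suffices to prove that $H=\chi/U$ satisfies
\begin{equation}\label{eq:H}
H(z)=\frac{\chi(z)}{\lambda(d)}+O(d^{-2})\qquad(d\ge D_0,\ |y|\le y_1).
\end{equation}
By the definition of $U$ and by~\eqref{eq:rec},
\[
H=\frac2{\pi^2}\,E\,(E+i\pi)\,\frac\chi f,\qquad \frac\chi f=G\,\frac{\cosh2z+\cosh2L}{\cosh2z+1}.
\]
Thus $\chi/f$ is holomorphic for $|y|\le y_1$. It has multiple zeros at the poles of $f$, so $H$ is holomorphic there too.

We first prove~\eqref{eq:H} on the line $y=y_1$. There $|G(z)|=|g(x+i\pi/8)|$. Put $k=2\lambda(d)/\pi$, so that $e^{k\pi/2}=d^2e^{2d}$. The bound~\eqref{eq:fsharp} for $g$ gives
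\begin{equation}\label{eq:lower}
|\chi/f|\le Ce^{2d}\,d\,e^{-k\pi/8}=Cd^{-1}e^{ky_1}.
\end{equation}

Fix $x_0$, freeze $k$ at its value there, and let $y_2=7\pi/16$. By~\eqref{eq:fsharp}, $f(z)e^{-ikz}=O(d_0)$ for $|x-x_0|\le1$ and $\pi/8\le y\le\pi/2$. On the segment $x=x_0$, $y_1\le y\le y_2$, Cauchy's estimate gives
\[
\Big(E-\frac f{ik}\Big)'=-\frac{f'-ikf}{ik}=O(e^{-ky}).
\]
At the top of the segment, $E$ and $f/k$ are $O(e^{-2d_0}+e^{-ky_2})$ by~\eqref{eq:Etop} and~\eqref{eq:fsharp}. Integrating downward, we find at $x_0+iy_1$ that
\[
E=\frac f{ik}+O(d_0^{-1}e^{-ky_1}),\qquad\text{and hence}\qquad E=O(e^{-ky_1}).
\]
With~\eqref{eq:lower} this gives $\chi E/f=\chi/(ik)+O(d_0^{-2})$. So~\eqref{eq:H} holds on the line $y=y_1$ for large $d$. On the rest of that line, \eqref{eq:crude} and the integral in~\eqref{eq:Etop} give $|\chi/f|\le C$ and $|E|\le C(1+|d|)$, so that $|H|\le C(1+|d|)^2$. By conjugation, the same estimates hold for $y=-y_1$.

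Now apply the maximum principle on $|y|\le y_1$ to
\[
\Big(H(z)-\frac{\chi(z)}{\lambda(d_0)}\Big)e^{-(z-x_0)^2}.
\]
This function tends to zero at infinity, since $H$ grows only quadratically. On the boundary, the first factor is $O((1+|x-x_0|)d_0^{-2})$ when $|x-x_0|\le d_0/2$, and $O(|x-x_0|^2)$ otherwise. The product is therefore $O(d_0^{-2})$ on the whole strip. Taking $x=x_0$ proves~\eqref{eq:H}.
\end{proof}

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
\begin{proof}
Consider the rectangle $x_1\le x\le x_2$, $0\le y\le\pi/4$. By Lemma~\ref{lem:U}, each of the functions $h=U,V,\log U,\log V$ is holomorphic there, with $\im h=O(1)$. Cauchy's theorem gives
\begin{equation}\label{eq:shift}
\int_{x_1}^{x_2}\re h(x+iy)\,dx=\int_{x_1}^{x_2}h(x)\,dx+O(1).
\end{equation}
On the line $y=\pi/4$ we have $G(z)=\overline{g(z)}$, so~\eqref{eq:rec} reads
\begin{equation}\label{eq:mid}
f(z)\,\overline{g(z)}=\frac{i\sinh2x-\cos2\eta}{i\sinh2x+\cosh2L}.
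\end{equation}

We first compare arguments. The argument of the right-hand side changes by $O(1)$ between $x_1$ and $x_2$. In~\eqref{eq:fU}, the factors $U$ and $1-S$ stay in the right half-plane, and $\partial_x\arg S=\frac2\pi\re U$. The same is true for $g$. By~\eqref{eq:shift},
\begin{equation}\label{eq:diff}
\int_{x_1}^{x_2}(U-V)\,dx=O(1).
\end{equation}

Next we compare moduli. The right-hand side of~\eqref{eq:mid} has log-modulus $-2d+O(e^{-4x}+e^{-4d})$. By~\eqref{eq:fU} and~\eqref{eq:S},
\[
\log|f(x+i\pi/4)|=\log|2U(x+i\pi/4)|-\frac2\pi\int_0^{\pi/4}\re U(x+iy)\,dy+O(e^{-\pi d/4}).
\]
Add the same formula for $g$, integrate in $x$, and use~\eqref{eq:shift}. This gives
\[
\int_{x_1}^{x_2}\Big(\frac{U+V}2-\log(4UV)-2d\Big)dx=O(1).
\]
Put $u=u(d)$ and $q=(U+V)/2-u$. Since $U-u$ and $V-u$ are bounded, $\log(4UV)=2\log(2u)+2q/u+O(d^{-2})$. By~\eqref{eq:u},
\[
\int_{x_1}^{x_2}q\,\Big(1-\frac2u\Big)dx=O(1),
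\]
uniformly in $x_1$ and $x_2$. The function $(1-2/u)^{-1}$ is monotone with values in $[1,2]$, so the second mean value theorem gives $\int_{x_1}^{x_2}q\,dx=O(1)$. Together with~\eqref{eq:diff}, this proves the lemma for $U$ and for $V$.
\end{proof}

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
\begin{proof}
Translate all measures and functions so that the right endpoint of $I$ is at $0$.

\emph{Subsequential limits.} By~\eqref{eq:crude}, $\mu$ and $\nu$ have uniformly bounded mass on unit intervals. So every sequence $L\to\infty$ has a subsequence along which they converge vaguely to measures $\mu_1,\nu_1$ on $(-\infty,0]$. Then $F$ and $G$ converge, locally uniformly for $|y|<\pi/2$, to $F_1=K*\mu_1-1$ and $G_1=1-K*\nu_1$. These limits tend to $-1$ and $1$ as $x\to+\infty$, so their zeros are isolated. By Hurwitz's theorem, the number of atoms in a fixed compact interval is bounded along the subsequence. This proves the first claim.

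The atoms of $\mu$ accumulate only at zeros of $G_1$, and those of $\nu$ only at zeros of $F_1$. So the series~\eqref{eq:fg} for $\mu_1,\nu_1$ define meromorphic functions $f_1,g_1$, and $f\to f_1$, $g\to g_1$ off a discrete set. From~\eqref{eq:rec},
\begin{equation}\label{eq:half}
f_1G_1=\frac1{1+e^{-2z}},\qquad F_1g_1=\frac1{e^{-2z}-1}.
\end{equation}
Since $f_1,g_1\ge1$ on $\R$, we have $F_1,G_1\ge0$ on $(-\infty,0]$. The real zeros of $G_1$ are exactly the atoms of $\mu_1$, and they are double. The real zeros of $F_1$ are exactly the atoms of $\nu_1$, and they are double except for a simple zero at $0$.

\emph{All limits have the same supports.} Let $(\mu_2,\nu_2)$ be another limit, and put $\sigma=\mu_1-\mu_2$ and $\rho=\nu_2-\nu_1$. For $0<\epsilon\le1$, consider
\[
T_\epsilon=\int e^{\epsilon x}\big(F_1\,d\nu_2+F_2\,d\nu_1+G_1\,d\mu_2+G_2\,d\mu_1\big)\ge0 .
\]
The measure in parentheses equals $(K*\sigma)\,d\rho-(K*\rho)\,d\sigma$. By Fubini's theorem,
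\[
T_\epsilon=\epsilon\int e^{\epsilon x}(K_\epsilon*\sigma)(x)\,d\rho(x),\qquad K_\epsilon(t)=K(t)\,\frac{1-e^{-\epsilon t}}\epsilon .
\]

By~\eqref{eq:crude}, $K*\sigma=F_1-F_2\to0$ at $-\infty$. So any vague limit $\sigma'$ of the translates $\sigma(\cdot+x)$, $x\to-\infty$, is a tempered measure with $K*\sigma'=0$. As $\widehat K$ has no zeros, $\sigma'=0$. The kernels $K_\epsilon$ are equicontinuous and bounded by $C|t|e^{-|t|}$. Hence $K_\epsilon*\sigma$ is bounded and tends to $0$ at $-\infty$, both uniformly in $\epsilon$. Since $\epsilon\int e^{\epsilon x}d|\rho|\le C$, it follows that $T_\epsilon\to0$ as $\epsilon\downarrow0$.

But $T_\epsilon$ can only increase as $\epsilon\downarrow0$, so it vanishes. Its four terms are nonnegative, so each of them vanishes. By the description of the zeros above, $\supp\mu_1=\supp\mu_2$ and $\supp\nu_1=\supp\nu_2$.

\emph{All limits coincide.} The functions $f_1$ and $f_2$ now have the same zeros and poles on the lines $y\in\frac\pi2\mathbb Z$, and by~\eqref{eq:half} they have none elsewhere. So $h=\log|f_1/f_2|$ is harmonic in the plane. It has period $\pi$ in $y$ and tends to $0$ as $x\to+\infty$. By~\eqref{eq:crude} and~\eqref{eq:half},
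\[
|f_n|\le\frac C{\sin^2y},\qquad\frac1{|f_n|}\le\frac{C(1+e^{-2x})}{\cos^2y}\qquad(n=1,2).
\]
Hence $\int_0^\pi|h|\,dy\le C(1+|x|)$. For $m\ne0$, the $m$-th Fourier coefficient of $h$ in $y$ is a combination of $e^{\pm2mx}$, so it vanishes. The zeroth coefficient is affine and tends to $0$, so it vanishes too. Thus $h=0$, which gives $f_1=f_2$. Then $g_1=g_2$ by~\eqref{eq:half}.

\emph{Convergence of the integral.} For real $x$,
\[
0\le\log f(x)\le\log\big(1+K*\mu(x)\coth^2\dist(x,\supp\mu)\big).
\]
By the first claim, $\log f$ is bounded in $L^2[-D,1]$. For $x\ge1$ it is at most $Ce^{-2x}$, because $K*\mu(x)\le K(x)\,(K*\mu)(0)=K(x)$. By Vitali's theorem, $\int_{-D}^\infty\log f\,dx\to\int_{-D}^\infty\log f_1\,dx$ along the subsequence. The limit does not depend on the subsequence, which completes the proof.
\end{proof}

\begin{thebibliography}{14}
\bibitem{LJ} M.~Luko\v{s}evi\v{c}ius and H.~Jaeger, ``Reservoir computing approaches to recurrent neural network training,'' \emph{Computer Science Review}, vol.~3, pp.~127--149, 2009.
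\bibitem{GGO} L.~Gonon, L.~Grigoryeva, and J.-P.~Ortega, ``Approximation bounds for random neural networks and reservoir systems,'' arXiv:2002.05933, 2020.
\bibitem{Jere} S.~Jere, L.~Zheng, K.~Said, and L.~Liu, ``Universal approximation of linear time-invariant (LTI) systems through RNNs: Power of randomness in reservoir computing,'' arXiv:2308.02464, 2023.
\bibitem{Walsh} J.~L.~Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\bibitem{TM} X.~Liu, J.~Liu, J.~Gao, Y.~Wu, C.~Wang, P.~Tiwari, L.~Zhang, and M.~Xu, ``Diagonal state space models are rational dictionaries: Closed-form orthogonalization removes kernel-bank collapse,'' arXiv:2612.21828, 2026.
\bibitem{Karlin} S.~Karlin, ``On games described by bell shaped kernels,'' in \emph{Contributions to the Theory of Games III}, Ann. of Math. Studies, vol.~39. Princeton University Press, 1957.
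\bibitem{Smith} J.~G.~Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Information and Control}, vol.~18, pp.~203--219, 1971.
\bibitem{AM} M.~C.~Abbott and B.~B.~Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, vol.~176, pp.~214--227, 2019.
\bibitem{FBD} I~M.~T.~H.~Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{Li} L.~Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{Fan} L.~Fan, J.~Zou, J.~Gao, and J.~Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.
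\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{Danskin} J.~M.~Danskin, ``The theory of max-min, with applications,'' \emph{SIAM J. Appl. Math.}, vol.~14, pp.~641--664, 1966.
\bibitem{Clark} D.~N.~Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Analyse Math.}, vol.~25, pp.~169--191, 1972.
\end{thebibliography}
\end{document}
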